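\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}

\title{Stopping with an unknown state: a proof without filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Ekstr\"om and Wang on optimal stopping of a diffusion whose drift, payoffs and
random horizon depend on a hidden Bernoulli variable. The theorem turns this problem into one with complete information.
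The assumptions are those of the original: Lipschitz coefficients with positive volatility, continuous payoffs with an
integrable supremum, and a horizon which, given the state, is independent of the noise and has a positive $C^1$ survival
function. The proof uses no filtering theory. We fix the state and the value of the horizon, change measure once, and
integrate over the horizon.
\end{abstract}

\section{Introduction}

A stopper who does not know which of two models generates her observations has to learn while she waits.
Ekstr\"om and Wang \cite{EW} formulate this situation as the problem
\begin{equation}\label{osp1}
\sup_{\tau}\E\left[g(\tau,X_\tau,\theta)1_{\{\tau<\gamma\}}+h(\gamma,X_\gamma,\theta)1_{\{\gamma\leq\tau\}}\right],
\end{equation}
in which a hidden state $\theta\in\{0,1\}$ determines both the drift of the observed diffusion $X$ and the law of the
horizon $\gamma$. Their main result \cite[Theorem 6]{EW} identifies \eqref{osp1} with a fully observed stopping problem
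for $X$ and a likelihood ratio process, posed under the measure for which $\theta=0$.

The proof in \cite{EW} goes through the posterior probability $\Pi$ of the event $\{\theta=1\}$. The two payoffs are
first expressed in terms of $\Pi$ by two separate conditioning arguments. The filtering equation, the innovations process
and It\^o's formula then give the dynamics of $\Pi$ and of $\Pi/(1-\Pi)$. Finally, a measure change due to Klein \cite{K}
(see also \cite{JP}) removes $\Pi$ again. For a Brownian motion with constant drift and $h\equiv0$, the problem is analysed
in depth in \cite{CGGK}. There the horizon is integrated out conditionally on the state and the noise, a step close to
our \eqref{frozen}, after which the argument also passes to the posterior.

In this note we prove the theorem, under the assumptions of \cite{EW} (recalled in Section~\ref{spec}), without
introducing the posterior. Once the state is fixed, the horizon is independent of $X$ and can be replaced by a constant $s$.
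The whole payoff is then known at time $\tau\wedge s$, so a single change of measure at that time handles $g$ and $h$
together, and integration over $s$ gives the theorem. From stochastic analysis we need only optional sampling, uniqueness
for Lipschitz equations, and Girsanov's theorem for a bounded integrand. The argument covers stopping times that may be
infinite, and it needs no Novikov condition on the signal-to-noise ratio.

The ingredients are classical, and our contribution is only the way they are combined.
Proposition~\ref{reform}(i) is a standard fact on enlarged filtrations, quoted in \cite{EW} from \cite[page 378]{Pro}.
Lemma~\ref{wald} is Wald's likelihood ratio identity (see \cite{Sie}) for diffusions, obtained by the usual localisation
of Girsanov's theorem (cf.\ \cite[Chapter 7]{LS} and \cite{O}). We prove both, so that no part of the work is left to a
citation. Writing a Bayes criterion as a weighted sum over the states and moving it to one measure is an old device in
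sequential analysis. For the related reference measure method in partially observed stopping, see \cite{Lud}.

\section{Problem specification}\label{spec}

Let $(\Omega,\F)$ carry a process $W$, random variables $\theta\in\{0,1\}$ and $\gamma\in[0,\infty]$, and probability
measures $\P_0$ and $\P_1$. Under $\P_i$ we have $\theta=i$, the process $W$ is a standard Brownian motion, and $\gamma$ is
independent of $W$ with law $\nu_i$. The survival function $F_i(t):=\nu_i((t,\infty])$ is assumed to be positive and
continuously differentiable on $[0,\infty)$, with $F_i(0)=1$. For a prior $\pi\in[0,1)$, put $\varphi:=\pi/(1-\pi)$ and
\begin{equation}\label{mix}
\P_\pi:=(1-\pi)\P_0+\pi\P_1=\frac{\P_0+\varphi\P_1}{1+\varphi}.
\end{equation}
The observation process $X$ has continuous paths, and under $\P_i$ it is the strong solution of
\begin{equation}\label{X}
dX_t=\mu_i(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x.
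\end{equation}
Here $\mu_0,\mu_1:\R\to\R$ and $\sigma:\R\to(0,\infty)$ are Lipschitz (locally Lipschitz with linear growth is enough).
The signal-to-noise ratio $\omega:=(\mu_1-\mu_0)/\sigma$ is thus continuous, though possibly unbounded.

The payoffs $g_i:=g(\cdot,\cdot,i)$ and $h_i:=h(\cdot,\cdot,i)$ are continuous on $[0,\infty)\times\R$ and satisfy
\begin{equation}\label{int}
\E_\pi[S_\theta]<\infty,\qquad\text{where } S_i:=\sup_{t\geq0}\{|g_i(t,X_t)|+|h_i(t,X_t)|\}.
\end{equation}
We write $\F^X$ and $\F^{X,\gamma}$ for the right-continuous filtrations generated by $X$ and by
$(X,1_{\{\gamma\leq\cdot\}})$, and $\T^X\subseteq\T^{X,\gamma}$ for their sets of $[0,\infty]$-valued stopping times.
The problem is
\begin{equation}\label{osp}
V=\sup_{\tau\in\T^{X,\gamma}}J(\tau),\qquad
J(\tau):=\E_\pi\left[g(\tau,X_\tau,\theta)1_{\{\tau<\gamma\}}+h(\gamma,X_\gamma,\theta)1_{\{\gamma\leq\tau\}}\right].
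\end{equation}
As in \cite{EW}, nothing is paid at time $\infty$. Accordingly, any payoff term evaluated at an infinite time is read as
zero, here and below.

\begin{remark}
In \cite{EW}, $\theta$ and $\gamma$ are said to be independent of $W$. This has to be understood jointly, as above and
as in \cite{CGGK}, since otherwise the theorem fails. To see this, let $X=W$, let $\gamma$ be independent of $W$ with
survival function $2^{-t}$, and set $\theta=1_{\{(\gamma-1)W_1>0\}}$. Then $W$, $\gamma$ and $\theta$ are pairwise
independent. For $g=2\theta-1$ and $h=0$, the value $v$ in \eqref{v} below is $0$, whereas stopping at time $1$ if $W_1>0$,
and never otherwise, earns $1/4$.
\end{remark}

\section{Reformulation of the problem by fixing the horizon}

Given $\tau\in\T^X$, denote by
\[R_i(s):=g_i(\tau,X_\tau)1_{\{\tau<s\}}+h_i(s,X_s)1_{\{s\leq\tau\}},\qquad s\in[0,\infty],\]
the payoff in state $i$ when the horizon equals $s$. Note that $R_i(s)$ is $\F^X_{\tau\wedge s}$-measurable, vanishes on
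$\{\tau\wedge s=\infty\}$, and satisfies $|R_i(s)|\leq S_i$.

\begin{proposition}\label{reform}
\textup{(i)} We have $V=\sup_{\tau\in\T^X}J(\tau)$.

\noindent\textup{(ii)} For every $\tau\in\T^X$,
\begin{equation}\label{frozen}
(1+\varphi)J(\tau)=\int_{[0,\infty]}\E_0[R_0(s)]\,\nu_0(ds)+\varphi\int_{[0,\infty]}\E_1[R_1(s)]\,\nu_1(ds),
\end{equation}
where the last term is omitted if $\varphi=0$.
\end{proposition}

\begin{proof}
(i) Let $\tau\in\T^{X,\gamma}$. For rational $q>0$, the event $\{\tau<q\}$ belongs to
$\sigma(X_t,1_{\{\gamma\leq t\}}:t\leq q)$, and on $\{q<\gamma\}$ all the indicators vanish. Hence some
$A_q\in\sigma(X_t:t\leq q)$ coincides with $\{\tau<q\}$ on $\{q<\gamma\}$. Define
\[\tau':=\inf\{q: A_q\text{ occurs}\},\qquad \inf\emptyset:=\infty.\]
Since $\{\tau'<t\}=\bigcup_{q<t}A_q$, we have $\tau'\in\T^X$. For $q<\gamma$, the event $A_q$ occurs exactly when $\tau<q$,
so $\tau'\wedge\gamma=\tau\wedge\gamma$. The payoff in \eqref{osp} depends on $\tau$ only through $\tau\wedge\gamma$, and
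therefore $J(\tau')=J(\tau)$.

(ii) By \eqref{mix}, $(1+\varphi)J(\tau)=\E_0[R_0(\gamma)]+\varphi\E_1[R_1(\gamma)]$. Now $R_i(s)$ is a measurable function
of $s$ and the path of $X$, and under $\P_i$ this path is a function of $W$, hence independent of $\gamma$. Fubini's theorem,
which applies by \eqref{int}, gives \eqref{frozen}.
\end{proof}

\section{A measure change}

It remains to write the last term of \eqref{frozen} as a $\P_0$-expectation. Under $\P_0$, let
\[L_t:=\exp\left(\int_0^t\omega(X_u)\,dW_u-\frac12\int_0^t\omega^2(X_u)\,du\right).\]
We use the following two textbook facts.
\begin{itemize}
\item[(G)] If $a$ is bounded, progressively measurable and zero after a fixed time $n$, then
$Z_t:=\exp(\int_0^ta_u\,dW_u-\frac12\int_0^ta_u^2\,du)$ is a martingale, and $W-\int_0^\cdot a_u\,du$ is a Brownian motion
under the measure with density $Z_n$. See \cite[Section 3.5]{KS}.
\item[(U)] A continuous adapted process that solves \eqref{X} up to a stopping time, for some Brownian motion, agrees up to
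that time with the strong solution driven by the same Brownian motion. The law of the strong solution depends only on
$x$, $\mu_i$ and $\sigma$. See \cite[Sections 5.2--5.3]{KS}; the first assertion is the usual Gronwall estimate for the
stopped processes.
\end{itemize}

\begin{lemma}\label{wald}
Let $\rho\in\T^X$, and let $Y$ be an $\F^X_\rho$-measurable random variable that vanishes on $\{\rho=\infty\}$.
If $Y$ is non-negative or $\P_1$-integrable, then
\[\E_1[Y]=\E_0[L_\rho Y],\]
where $L_\rho Y:=0$ on $\{\rho=\infty\}$.
\end{lemma}

\begin{proof}
By linearity we may assume that $Y\geq0$. For an integer $n>|x|$, let $T_n:=n\wedge\inf\{t:|X_t|\geq n\}$.
Since $\omega(X)$ is bounded on $[0,T_n]$, we can apply (G) in the usual $\P_0$-augmentation of the filtration of $W$,
which contains $\F^X$. Thus $L_{\cdot\wedge T_n}$ is a $\P_0$-martingale, and
$B:=W-\int_0^{\cdot\wedge T_n}\omega(X_u)\,du$ is a Brownian motion under $L_{T_n}\,d\P_0$. On $[0,T_n]$ we have
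$dX_t=\mu_1(X_t)\,dt+\sigma(X_t)\,dB_t$. By (U), the stopped path $X_{\cdot\wedge T_n}$ therefore has the same law under
$L_{T_n}\,d\P_0$ as under $\P_1$.

With $q$ running over the positive rationals, put
\[Y_n:=Y1_{\{\rho<T_n\}}=\sup_q\,Y1_{\{\rho<q\}}1_{\{q<T_n\}}.\]
This is a measurable function of the stopped path. Indeed, $Y1_{\{\rho<q\}}$ is a measurable function of $(X_t)_{t\leq q}$,
and the stopped path determines both the event $\{q<T_n\}$ and, on that event, $(X_t)_{t\leq q}$. Consequently,
\[\E_1[Y_n]=\E_0[L_{T_n}Y_n]=\E_0[L_\rho Y_n],\]
where the second equality is optional sampling at $\rho\wedge T_n$. Continuity of the paths gives $T_n\uparrow\infty$,
so $Y_n\uparrow Y$, and monotone convergence completes the proof.
\end{proof}

Under $\P_0$, the process $\Phi:=\varphi L$ and the observation process form the unique solution of
\begin{equation}\label{XPhi}
\left\{\begin{array}{ll}
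dX_t=\mu_0(X_t)\,dt+\sigma(X_t)\,dW_t, & X_0=x,\\
d\Phi_t=\omega(X_t)\Phi_t\,dW_t, & \Phi_0=\varphi.
\end{array}\right.
\end{equation}
This is the system used in \cite{EW}, where $\E_0$ is written $\E^0_\varphi$. With
\begin{equation}\label{Phi0}
\Phi^\circ_t:=\frac{F_1(t)}{F_0(t)}\Phi_t,
\end{equation}
we arrive at their theorem.

\begin{theorem}[Ekstr\"om and Wang]\label{main}
Under the assumptions of Section~\ref{spec}, let
\begin{align}\label{v}
v:=\sup_{\tau\in\T^X}\E_0\Big[&F_0(\tau)\big(g_0(\tau,X_\tau)+g_1(\tau,X_\tau)\Phi^\circ_\tau\big)\\
&-\int_0^\tau F_0(t)\Big(\frac{F_0'(t)}{F_0(t)}h_0(t,X_t)+\frac{F_1'(t)}{F_1(t)}h_1(t,X_t)\Phi^\circ_t\Big)dt\Big],\notag
\end{align}
with $(X,\Phi^\circ)$ as in \eqref{XPhi}--\eqref{Phi0}. Then $V=v/(1+\varphi)$, and every $\tau\in\T^X$ that attains the
supremum in \eqref{v} also attains the supremum in \eqref{osp}.
\end{theorem}

\begin{proof}
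Fix $\tau\in\T^X$, and suppose that $\varphi>0$. Lemma~\ref{wald} with $\rho=\tau\wedge s$ gives
\[\E_1[R_1(s)]=\E_0[L_{\tau\wedge s}R_1(s)]\qquad\text{and}\qquad\E_0[L_{\tau\wedge s}|R_1(s)|]\leq\E_1[S_1]<\infty.\]
By the bound, we may integrate over $s$ inside the $\P_0$-expectation. The integrand $L_{\tau\wedge s}R_1(s)$ equals
$L_\tau g_1(\tau,X_\tau)$ for $s>\tau$ and $L_sh_1(s,X_s)$ for $s\leq\tau$, so
\begin{equation}\label{key}
\int_{[0,\infty]}\E_1[R_1(s)]\,\nu_1(ds)
=\E_0\Big[F_1(\tau)L_\tau g_1(\tau,X_\tau)-\int_0^\tau F_1'(s)L_sh_1(s,X_s)\,ds\Big].
\end{equation}
Fubini's theorem alone gives the same formula in state $0$, with $L$ replaced by $1$, and this is all that is needed if
$\varphi=0$. Insert these formulas in \eqref{frozen} and use $\varphi F_1L=F_0\Phi^\circ$. It follows that, for every
$\tau\in\T^X$, the expectation in \eqref{v} equals $(1+\varphi)J(\tau)$. Both assertions now follow from
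Proposition~\ref{reform}(i).
\end{proof}

\begin{remark}
The regularity and positivity of $F_i$ served only to write $\nu_i(ds)=-F_i'(s)\,ds$ on $[0,\infty)$ and to express the
result through $\Phi^\circ$. For arbitrary laws $\nu_0,\nu_1$ on $[0,\infty]$, with the other assumptions unchanged,
the same proof gives
\begin{align*}
(1+\varphi)V=\sup_{\tau\in\T^X}\E_0\Big[&F_0(\tau)g_0(\tau,X_\tau)+F_1(\tau)\Phi_\tau g_1(\tau,X_\tau)\\
&+\int_{[0,\tau]}h_0(s,X_s)\,\nu_0(ds)+\int_{[0,\tau]}\Phi_sh_1(s,X_s)\,\nu_1(ds)\Big].
\end{align*}
\end{remark}

\begin{remark}
The interpretation of $\Phi$ as the posterior odds was not needed, but it follows from Lemma~\ref{wald}. Since
$dW=(dX-\mu_0(X)\,dt)/\sigma(X)$ under $\P_0$, we may take $\Phi_t$ to be $\F^X_t$-measurable. For $A\in\F^X_t$, the lemma gives
\[\P_\pi(A\cap\{\theta=1\})=(1-\pi)\E_0[\Phi_t1_A]\qquad\text{and}\qquad\P_\pi(A)=(1-\pi)\E_0[(1+\Phi_t)1_A].\]
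Hence $\P_\pi(\theta=1\,\vert\,\F^X_t)=\Phi_t/(1+\Phi_t)$.
\end{remark}

\section{An example: a hiring problem}

We end by following the proof through the hiring problem of \cite[Section 5]{EW}. There the coefficients in \eqref{X} are
constant, $h\equiv0$, $g_0=-ce^{-rt}$, $g_1=de^{-rt}$ and $F_i(t)=e^{-\lambda_it}$, with $c,d,r>0$ and $\lambda_i\geq0$.
For $\tau\in\T^X$, the steps \eqref{frozen} and \eqref{key} become the two equalities
\begin{align*}
(1+\varphi)J(\tau)&=\varphi d\,\E_1\big[e^{-(r+\lambda_1)\tau}\big]-c\,\E_0\big[e^{-(r+\lambda_0)\tau}\big]\\
&=\E_0\big[e^{-(r+\lambda_0)\tau}(\Phi^\circ_\tau d-c)1_{\{\tau<\infty\}}\big],
\end{align*}
where $\Phi^\circ_t=\varphi\exp(\omega W_t-(\omega^2/2+\lambda_1-\lambda_0)t)$. Maximising the last expression is the
perpetual American call problem solved in \cite{EW}.

\end{document}
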